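\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Generalized Bellman Updates: An Exact Convergence Condition\\ and Lower Bounds for Testing It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning with a non-cumulative objective replaces the sum in the Bellman update by a general operation $g(r,b)$. Cui and Yu proved that value iteration converges when $g$ is nonexpansive in the continuation value $b$. In this paper, we determine how far this condition can be relaxed. We consider scalar values in an open interval $J$, and finite Markov decision processes (MDPs) that may terminate with any value in $J$. When $J$ is the real line or a bounded interval containing zero, value iteration converges on all such MDPs, for all discount factors, if and only if $g$ is nonexpansive in the metric $|db|/w(b)$ for some positive \emph{concave} function $w$. No continuity or monotonicity of $g$ is assumed. The condition of Cui and Yu is therefore necessary on the real line, whereas bounded intervals admit arbitrarily steep operations. For a fixed discount factor, let $\Lambda$ be the best Lipschitz constant over these metrics. If $\Lambda<1$, it is the exact worst-case rate of convergence to a fixed point. If $\Lambda>1$, we construct MDPs with two fixed points and MDPs on which value iteration oscillates. Furthermore, when $J$ is bounded, the operation takes values in a fixed compact subinterval, and $\Lambda>1+\delta$, a counterexample with $O(\delta^{-1/2})$ states exists, and this order is optimal. Finally, deciding convergence on all MDPs is PSPACE-hard for an explicit class of monotone operations.
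\end{abstract}

\section{Introduction}

In reinforcement learning, value functions are computed by repeating the Bellman update, which adds the current reward to the discounted value of the next state. Many objectives, such as the bottleneck rate of a route in a communication network, are not sums of rewards. To handle them, Cui and Yu \cite{cuiyu} replace the addition by an operation $g(\cdot,\cdot)$. Their convergence theorem states that, for a discount factor $\gamma\in(0,1)$, value iteration converges to a unique fixed point on a Markov decision process (MDP) whenever
\begin{equation}\label{eq:cy}
|g(r,b)-g(r,b')|\le |b-b'|\qquad\text{for all } r,b,b'.
\end{equation}
This hypothesis involves the operation alone. It can thus be checked once, before the environment is known. It is natural to ask for the weakest hypothesis with this property.

In the reinforcement learning literature, convergence of nonlinear updates has mostly been established by sufficient conditions of the same kind. Lipschitz bounds are used in \cite{pohlen} for rescaled values and in \cite{hasselt} for nonlinear discounting. The work \cite{tang} extends the recursion to several statistics. The works \cite{veviurko,nagele} enlarge the state so as to recover the true expected objective under stochastic transitions, which leads to a different update.

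The closest analysis comes from the theory of recursive utility. Marinacci and Montrucchio \cite{mm} prove uniqueness for aggregators that contract in the supremum norm, and for a second class treated through the Thompson metric. They also study which quasi-arithmetic means preserve contraction. Werner \cite{werner} weakens existence conditions by changing the utility scale. Necessary and sufficient conditions are known for Epstein--Zin utility with a given consumption process \cite{borovicka}, and order-theoretic criteria are available for a given dynamic program \cite{peng}. To our knowledge, none of these works identifies the operations that are safe in \emph{every} environment.

In this paper, we give such a characterization for scalar values in an open interval $J$, over finite MDPs whose terminal values may lie anywhere in $J$. We call a positive concave function $w$ on $J$ a \emph{gauge}, and measure distances by $|db|/w(b)$. If $J$ is the real line or a bounded interval containing zero, convergence on all MDPs for all discount factors is equivalent to nonexpansiveness of $g$ in one such metric. A gauge on the real line is constant, so there \eqref{eq:cy} cannot be improved at all. On a bounded interval it can be improved considerably. For a fixed discount factor and any open interval, the best Lipschitz constant $\Lambda$ over all gauges separates convergence ($\Lambda<1$) from failure ($\Lambda>1$), and in the first case it gives the worst-case rate.

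The sufficiency of a gauge is elementary, and after a change of variable it is close to the treatment of quasi-arithmetic means in \cite{mm}. The main contribution is the converse. We show that the absence of a gauge has a finite certificate, whose coefficients can be used as the transition probabilities of an MDP on which value iteration fails. This is analogous to the description of the joint spectral radius by norms \cite{rota} and by periodic products \cite{berger}. It differs from the classical converse of Banach's theorem \cite{bessaga}, in which the metric depends on the map: here one metric on the scalar values serves all MDPs.

We further prove two lower bounds on testing the exact condition. For operations on $(0,1)$ with values in $[1/4,3/4]$ and $\Lambda>1+\delta$, the smallest counterexample has $\Theta(\delta^{-1/2})$ states in the worst case. In particular, no bound on the number of states works for all operations. Moreover, the exact condition is PSPACE-hard to decide on a class of operations for which \eqref{eq:cy} is decidable in polynomial time. All results concern the convergence of value iteration. We make no claim on the optimality of the greedy policy, which can fail under stochastic transitions \cite{cuiyu}.

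The remaining sections are arranged as follows. Section~\ref{sec:form} gives the formulation. Section~\ref{sec:exact} states the exact conditions and provides examples. Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Generalized Value Iteration Formulation}\label{sec:form}

\subsection{Generalized Bellman Update}

Let $J\subseteq\R$ be a nonempty open interval of values, with closure $\bar J$ in $\R$, and let $\mathcal R$ be a nonempty set of rewards. An \emph{update family} $f=(f_r)_{r\in\mathcal R}$ consists of arbitrary maps $f_r:J\to J$. The discount factor is absorbed into $f$, so the update of \cite{cuiyu} corresponds to $f_r(b)=g(r,\gamma b)$.

A \emph{finite MDP} has a finite set $\V$ of state-action pairs, with at least one action at each state. Each pair $(s,a)$ has a finitely supported distribution over outcomes. An outcome is either a reward together with a next state, $(r,s')$, or termination with a value $c\in J$. The generalized Bellman update $F:J^\V\to J^\V$ is
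\begin{equation}\label{eq:F}
(FQ)(s,a)=\sum_{r,s'}p(r,s'|s,a)\,f_r\Big(\max_{a'}Q(s',a')\Big)+\sum_c p(c|s,a)\,c .
\end{equation}
Value iteration is the sequence $F^kQ$, $k\ge0$, for a starting point $Q\in J^\V$.

Our counterexamples use two features of this model. First, the reward and the next state have a joint distribution, as in the convergence proof of \cite{cuiyu}. Second, an episode may end with any value in $J$. For real rewards and $J=\R$, this is the usual convention that the target of the last step is its reward, which the routing example of \cite{cuiyu} also follows. We do not claim necessity for smaller classes of MDPs.

\subsection{Concave Gauges}

A \emph{gauge} is a concave function $w:J\to(0,\infty)$. It is continuous, and it defines the metric
\begin{equation}
d_w(x,y)=|\Phi(x)-\Phi(y)|,\qquad \Phi(x)=\int_{x_0}^x\frac{dt}{w(t)},
\end{equation}
where $x_0\in J$ is fixed. We call $w$ a \emph{$\lambda$-gauge} for $f$ if
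\begin{equation}\label{eq:gauge}
d_w\big(f_r(x),f_r(y)\big)\le\lambda\, d_w(x,y)\qquad\text{for all } r\in\mathcal R,\ x,y\in J .
\end{equation}
This says that each $\Phi\circ f_r\circ\Phi^{-1}$ is $\lambda$-Lipschitz. As $\Phi$ is a $C^1$ diffeomorphism onto its image, \eqref{eq:gauge} holds exactly when each $f_r$ is locally Lipschitz and
\begin{equation}\label{eq:diff}
|f_r'(b)|\,w(b)\le\lambda\, w\big(f_r(b)\big)
\end{equation}
at every point of differentiability (equivalently, almost everywhere). We define
\begin{equation}
\Lambda(f)=\inf\{\lambda>0:\ f\text{ has a $\lambda$-gauge}\},
\end{equation}
with $\Lambda(f)=\infty$ if the set is empty. The gauge $w\equiv1$ gives the ordinary distance, and $w(b)=b$ on $(0,\infty)$ gives the Thompson metric.

\section{Exact Conditions for Convergence}\label{sec:exact}

\subsection{Convergence for a Fixed Discount Factor}

The number $\Lambda(f)$ is defined without reference to any MDP. The following theorem shows that it describes the worst case over all of them.

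\begin{theorem}\label{thm:fixed}
Let $f$ be an update family on an open interval $J$, and write $\Lambda=\Lambda(f)$.
\begin{enumerate}
\item[(a)] If $\Lambda<1$, then on every finite MDP, $F^kQ$ converges to a limit $Q^*\in\bar J^\V$ that does not depend on $Q$. If $Q^*\in J^\V$, then it is the unique fixed point, and $\limsup_k\|F^kQ-Q^*\|_\infty^{1/k}\le\Lambda$.
\item[(b)] If $\Lambda>1$, then there is a finite MDP on which $F$ has two distinct fixed points, and a finite MDP on which $F$ has an orbit of period two. Both have one action per state.
\item[(c)] If $0<\lambda<\Lambda<1$, then there are a finite MDP with a fixed point $Q^*$, a starting point $Q$, and $C>0$ such that $\|F^kQ-Q^*\|_\infty\ge C\lambda^k$ for all $k$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:fixed}.

The limit in (a) lies in $J^\V$ if $J=\R$, or if all $f_r$ take values in one compact subinterval of $J$. The failure in (b) also affects decisions. Take a state at which the two fixed points differ, and add a new initial state with two actions. The first copies the outcome distribution of that state, and the second terminates with a value strictly between its two fixed-point values. The greedy action then depends on how value iteration is initialized.

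\subsection{Convergence for All Discount Factors}

Theorem~\ref{thm:fixed} does not decide the critical case $\Lambda=1$. This gap disappears when, as in \cite{cuiyu}, the guarantee is required for every discount factor.

\begin{theorem}\label{thm:all}
Let $J$ be either $\R$ or a bounded open interval containing $0$, and let $g:\mathcal R\times J\to J$ be any function. For $\gamma\in(0,1)$, let $F$ be the update \eqref{eq:F} with $f_r(b)=g(r,\gamma b)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The family $(g(r,\cdot))_{r\in\mathcal R}$ has a $1$-gauge.
\item[(ii)] For every $\gamma$ and every finite MDP, value iteration converges in $\R^\V$ to a limit independent of the starting point.
\item[(iii)] For every $\gamma$ and every finite MDP, $F$ has at most one fixed point in $J^\V$.
\item[(iv)] For every $\gamma$ and every finite MDP, value iteration converges in $\R^\V$ from each starting point.
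\end{enumerate}
If (i) fails, then for each $\gamma$ sufficiently close to $1$ there are counterexamples to both (iii) and (iv). For $J=\R$, statement (i) is the condition \eqref{eq:cy}.
\end{theorem}

The proof is given in Appendix~\ref{app:all}.

\subsection{Examples of Update Operations}

Throughout, $\clip(x;l,l')=\min\{l',\max\{l,x\}\}$.

\subsubsection{Soft-Bit Combining}
Let $J=\mathcal R=(-1,1)$ and
\begin{equation}
g(r,b)=\frac{r+b}{1+rb}.
\end{equation}
This operation combines the posterior means of a uniform $\pm1$ symbol from two conditionally independent observations. Its slope at $b=-r$ is $1/(1-r^2)$, so it violates \eqref{eq:cy} by an unbounded factor. Nonetheless,
\begin{equation}
\partial_b g(r,b)\,(1-b^2)=1-g(r,b)^2 ,
\end{equation}
so $w(b)=1-b^2$ is a $1$-gauge. Since $\gamma w(b)\le\gamma w(\gamma b)$, the discounted family has $\Lambda\le\gamma$. Value iteration therefore converges on every finite MDP.

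\subsubsection{A Failure Caused by Randomness}
Let $J=(0,1)$, with a single reward and $f_r(b)=\clip(4b-1.9;\,0.1,\,0.2)$. This map is constant on $(0,0.5]$, which contains its range. On a deterministic MDP, value iteration thus reaches the unique fixed point after two steps. Now take one state that returns to itself with probability $1/4$ and otherwise terminates with value $19/30$. Every $b\in[0.5,0.525]$ is a fixed point. Convergence on all deterministic MDPs is therefore not enough.

\section{Lower Bounds for Testing Convergence}\label{sec:lower}

\subsection{Size of the Smallest Counterexample}

The last example is refuted by a single state. One might hope that a bounded number of states always suffices, so that the exact condition reduces to a local test. The next theorem rules this out and gives the number of states that is needed.

\begin{theorem}\label{thm:size}
Let $J=(0,1)$.
\begin{enumerate}
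\item[(a)] Let $0<\xi<1/2$ and $0<\delta\le1$. If every $f_r$ takes values in $[\xi,1-\xi]$ and $\Lambda(f)>1+\delta$, then the MDPs in Theorem~\ref{thm:fixed}(b) can be chosen with at most $4/(\xi\sqrt\delta)+4$ states.
\item[(b)] For every $n\ge1$, there is a family $f$ of $2n$ nondecreasing, continuous, piecewise linear maps into $[1/4,3/4]$ such that $\Lambda(f)\ge1+1/(20n^2)$, yet value iteration converges to a unique fixed point on every finite MDP with at most $n$ states and any number of actions.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:size}. Taking $n=\lfloor(21\delta)^{-1/2}\rfloor$ in (b), for small $\delta$, shows that the order $\delta^{-1/2}$ in (a) is optimal.

\subsection{Computational Hardness}

Consider operations specified by an integer $Z\ge2$ and finitely many rewards $r$, each with rational parameters $\alpha_r>0$, $\beta_r$, and $0<l_r<l_r'<Z$. All numbers are written in binary. Let $J=(-1,Z^2-1)$ and
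\begin{equation}\label{eq:class}
g(r,b)=\phi_r\big(\sqrt{1+b}\big)^2-1,\qquad \phi_r(z)=\clip(\alpha_rz+\beta_r;\,l_r,\,l_r').
\end{equation}
These operations are continuous and nondecreasing in $b$. Where the clipping is inactive, the slope is $\alpha_r(\alpha_rz+\beta_r)/z$ with $z=\sqrt{1+b}$, which is monotone in $z$. Condition \eqref{eq:cy} can thus be checked in polynomial time. The exact condition is much harder.

\begin{theorem}\label{thm:hard}
For operations of the form \eqref{eq:class}, it is PSPACE-hard to decide whether the equivalent statements of Theorem~\ref{thm:all} hold.
\end{theorem}

The proof is given in Appendix~\ref{app:hard}. Consequently, unless $\mathrm{P}=\mathrm{PSPACE}$, every sufficient condition that can be checked in polynomial time rejects some operation in this class that converges on all finite MDPs for all discount factors.

\section{Conclusion}\label{sec:concl}

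This paper determines how far the convergence theorem for generalized Bellman updates can be extended, for scalar values and finite MDPs with unrestricted terminal values. Nonexpansiveness is necessary on the real line. On a bounded interval containing zero, the exact requirement is nonexpansiveness with respect to a concave gauge. The additional freedom has a cost: violations may appear only on large MDPs, and the exact condition is PSPACE-hard to decide. The critical case $\Lambda=1$ at a fixed discount factor, and updates of vector-valued statistics, are left open.

\appendices

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\subsection{A Gauge Implies Convergence}

\begin{lemma}\label{lem:avg}
For a gauge $w$, a probability vector $p$, and points $x_i,x_i'\in J$,
\[
d_w\Big(\sum_ip_ix_i,\ \sum_ip_ix_i'\Big)\le\max_id_w(x_i,x_i').
\]
\end{lemma}
\begin{proof}
Let $D$ be the right-hand side. For $t\in[0,1]$, put $x_i(t)=\Phi^{-1}\big((1-t)\Phi(x_i)+t\Phi(x_i')\big)$ and $x(t)=\sum_ip_ix_i(t)$. Then $|\dot x_i(t)|\le Dw(x_i(t))$. By concavity,
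\[
|\dot x(t)|\le D\sum_ip_iw(x_i(t))\le Dw(x(t)).
\]
Hence $|\frac{d}{dt}\Phi(x(t))|\le D$, and integration gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Fix $\lambda\in(\Lambda,1)$ and a $\lambda$-gauge $w$. Let $D_w(Q,Q')=\max_{s,a}d_w(Q(s,a),Q'(s,a))$. As $\Phi$ is increasing, it commutes with the maximum, so
\[
d_w\Big(\max_aQ(s,a),\ \max_aQ'(s,a)\Big)\le D_w(Q,Q').
\]
Applying $f_r$ multiplies this bound by $\lambda$, and terminal values do not depend on $Q$. Lemma~\ref{lem:avg} then gives
\begin{equation}\label{eq:contr}
D_w(FQ,FQ')\le\lambda D_w(Q,Q').
\end{equation}
Thus the vectors $\Phi(F^kQ)$ form a Cauchy sequence in $\R^\V$, whose limit does not depend on $Q$.

A concave function is bounded above by an affine one, so $\Phi$ is unbounded toward any infinite end of $J$. Therefore $\Phi^{-1}$ extends continuously to a map from the closure of $\Phi(J)$ into $\bar J$, and $F^kQ$ converges to some $Q^*\in\bar J^\V$. If $Q^*\in J^\V$, then it is the unique fixed point by \eqref{eq:contr}. Near $Q^*$, the metric $D_w$ is equivalent to the supremum norm, so $\|F^kQ-Q^*\|_\infty=O(\lambda^k)$. This holds for every $\lambda\in(\Lambda,1)$.
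\end{proof}

\subsection{A Finite Certificate When No Gauge Exists}

Rescaling a gauge does not affect \eqref{eq:gauge}. Let $\mathcal W$ be the set of gauges with $w(x_0)=1$.

\begin{lemma}\label{lem:compact}
The set $\mathcal W$ is compact under locally uniform convergence.
\end{lemma}
\begin{proof}
Let $K\subset J$ be a compact interval containing $x_0$, and take $[l,l']\subset J$ with $K\subset(l,l')$. There is $\theta>0$ such that, for all $x,y\in K$, the point $x$ is a convex combination of $y$ and one of $l,l'$, with weight at least $\theta$ on $y$. Positivity and concavity give $w(x)\ge\theta w(y)$. Hence $\theta\le w\le1/\theta$ on $K$ for all $w\in\mathcal W$. Locally uniformly bounded concave functions are locally equi-Lipschitz, so the Arzel\`a--Ascoli theorem applies. Every limit is concave, and it is positive by the lower bound.
\end{proof}

A \emph{test} is a pair $(r,b)$ such that $f_r'(b)$ exists and is nonzero. For a finite list of tests $(r_j,b_j)$, $j=1,\dots,n$, write
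\[
y_j=f_{r_j}(b_j),\qquad \ell_j=|f_{r_j}'(b_j)|,\qquad \varepsilon_j=\operatorname{sign}f_{r_j}'(b_j).
\]
For $v\in[0,\infty)^n$ and $x\in J$, define
\begin{equation}\label{eq:W}
W_v(x)=\sup\Big\{\sum_jp_jv_j:\ p_j\ge0,\ \sum_jp_j\le1,\ c\in J,\ \sum_jp_jy_j+\Big(1-\sum_jp_j\Big)c=x\Big\}.
\end{equation}
This is the upper boundary of the convex hull of $J\times\{0\}$ and the points $(y_j,v_j)$. It is finite and concave, and $W_v(y_j)\ge v_j$. Since $J$ is open, $W_v>0$ on $J$ whenever $v\ne0$. Also, $|W_v(x)-W_{v'}(x)|\le\|v-v'\|_\infty$.

Write $\ell u$ for the vector $(\ell_ju_j)_j$. A \emph{$\lambda$-witness} is a finite nonempty list of tests with a vector $u\in(0,\infty)^n$ such that $W_{\ell u}(b_i)>\lambda u_i$ for all $i$. By \eqref{eq:W}, a witness provides a nonnegative matrix $P$ with row sums $\pi_i\le1$, and values $c_i\in J$, such that
\begin{equation}\label{eq:wit}
b_i=\sum_jP_{ij}y_j+(1-\pi_i)c_i,\qquad \sum_jP_{ij}\ell_ju_j>\lambda u_i\qquad\text{for all } i.
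\end{equation}

\begin{lemma}\label{lem:dual}
Let $\lambda>0$. If every $f_r$ is locally Lipschitz and $f$ has no $\lambda$-gauge, then $f$ has a $\lambda$-witness.
\end{lemma}
\begin{proof}
For each test, the gauges in $\mathcal W$ that satisfy \eqref{eq:diff} at that test form a closed set. By hypothesis, these sets have empty intersection. By Lemma~\ref{lem:compact}, there is a finite nonempty list of tests such that no gauge satisfies \eqref{eq:diff} at all of them.

For this list, put $(Tu)_i=W_{\ell u}(b_i)$. The map $T$ is continuous from the probability simplex to $(0,\infty)^n$. Brouwer's theorem, applied to $u\mapsto Tu/\|Tu\|_1$, gives $u\in(0,\infty)^n$ and $\rho>0$ with $Tu=\rho u$. The gauge $w=W_{\ell u}$ then satisfies
\[
\ell_j\,w(b_j)=\rho\,\ell_ju_j\le\rho\,w(y_j)\qquad\text{for all } j.
\]
By the choice of the list, $\rho>\lambda$. Hence $W_{\ell u}(b_i)=\rho u_i>\lambda u_i$.
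\end{proof}

\subsection{Construction of the Counterexamples}

Given rewards $r_j$, signs $\varepsilon_j$, a nonnegative matrix $P$ with row sums at most one, and values $c_i\in J$, define an MDP $M(P,c)$ as follows. Its states are the $2n$ pairs $(i,\sigma)$ with $\sigma=\pm1$, each with one action. From $(i,\sigma)$, it moves to $(j,\sigma\varepsilon_j)$ with reward $r_j$ and probability $P_{ij}$. With the remaining probability, it terminates with value $c_i$. Let $M^-(P,c)$ be the same MDP with the next state replaced by $(j,-\sigma\varepsilon_j)$.

\begin{lemma}\label{lem:mdp}
If $f$ has a $1$-witness with $n$ tests, then the two MDPs of Theorem~\ref{thm:fixed}(b) exist with $2n$ states. If some $f_r$ is not locally Lipschitz, they exist with two states.
\end{lemma}
\begin{proof}
Suppose that we have points $m_j\pm t_j\in J$ with $t_j>0$, whose images are
\[
f_{r_j}(m_j\pm t_j)=\mu_j\pm\varepsilon_j\tau_j,\qquad \tau_j>0 .
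\]
Suppose also that a nonnegative matrix $P'$ with row sums $\pi_i'\le1$, and values $c_i'\in J$, satisfy
\begin{equation}\label{eq:pair}
m_i=\sum_jP_{ij}'\mu_j+(1-\pi_i')c_i',\qquad t_i=\sum_jP_{ij}'\tau_j .
\end{equation}
Put $Q^\pm(i,\sigma)=m_i\pm\sigma t_i$. On $M(P',c')$,
\[
(FQ^\pm)(i,\sigma)=\sum_jP_{ij}'(\mu_j\pm\sigma\tau_j)+(1-\pi_i')c_i'=Q^\pm(i,\sigma).
\]
On $M^-(P',c')$, the same calculation gives $FQ^\pm=Q^\mp$. It therefore suffices to arrange \eqref{eq:pair}.

Consider first a $1$-witness, with $P$ and $c$ as in \eqref{eq:wit}. Take $m_j=b_j$ and $t_j=\eta u_j$ for small $\eta>0$. As $\eta\to0$, differentiability gives $\mu_j\to y_j$ and $\tau_j/\eta\to\ell_ju_j$. Thus
\[
\theta_i(\eta):=\frac{t_i}{\sum_jP_{ij}\tau_j}\ \longrightarrow\ \theta_i:=\frac{u_i}{\sum_jP_{ij}\ell_ju_j}\in(0,1).
\]
Let $P_{ij}'=\theta_i(\eta)P_{ij}$. For small $\eta$, the row sums are below one and the second equation of \eqref{eq:pair} holds. The first equation determines $c_i'$, and by \eqref{eq:wit},
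\[
c_i'\ \longrightarrow\ \frac{(1-\theta_i)b_i+\theta_i(1-\pi_i)c_i}{1-\theta_i\pi_i}.
\]
The limit is a convex combination of $b_i$ and $c_i$. As $J$ is open, $c_i'\in J$ for small $\eta$.

Now suppose that $f_r$ is not Lipschitz on any neighborhood of some $b\in J$. We use $n=1$ and drop the index. There is a sequence of pairs $m\pm t$ converging to $b$ along which $t/\tau\to0$. If $f_r$ is bounded near $b$, then $\mu$ stays bounded. Otherwise, we choose pairs with one endpoint equal to $b$ and with $|f_r|\to\infty$ at the other, so that $|\mu|/\tau\to1$. In both cases, $P'=t/\tau$ satisfies $P'\to0$ and $P'\mu\to0$. Hence $c'=(m-P'\mu)/(1-P')\to b$, and \eqref{eq:pair} holds with $c'\in J$ far enough along the sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Since $\Lambda>1$, there is no $1$-gauge. Either some $f_r$ is not locally Lipschitz, or Lemma~\ref{lem:dual} gives a $1$-witness. Lemma~\ref{lem:mdp} covers both cases.
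\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(c)]
As $\Lambda$ is finite, every $f_r$ is locally Lipschitz. Lemma~\ref{lem:dual} gives a $\lambda$-witness. Consider $M(P,c)$ with $P$ and $c$ as in \eqref{eq:wit}. It has the fixed point $Q^*(i,\sigma)=b_i$.

Choose $\kappa\in(0,1)$ such that $\kappa\sum_jP_{ij}\ell_ju_j\ge\lambda u_i$ for all $i$. By differentiability, there is $\eta_0>0$ such that
\[
\sigma\big(f_{r_j}(b_j+\sigma\varepsilon_jx)-y_j\big)\ge\kappa\ell_jx\qquad\text{for all } j,\ \sigma=\pm1,\ 0\le x\le\eta_0 .
\]
Start from $Q(i,\sigma)=b_i+\sigma\eta u_i$. Since $\Lambda<1$, \eqref{eq:contr} shows that for small $\eta>0$ all iterates stay within $\eta_0$ of $Q^*$. Put $x_k(i,\sigma)=\sigma\big((F^kQ)(i,\sigma)-b_i\big)$. Whenever $x_k\ge0$,
\[
x_{k+1}(i,\sigma)\ge\kappa\sum_jP_{ij}\ell_j\,x_k(j,\sigma\varepsilon_j).
\]
By induction, $x_k(i,\sigma)\ge\eta\lambda^ku_i$ for all $k$.
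\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

Write $f^\gamma_r(b)=g(r,\gamma b)$, and take $x_0=0$. A positive concave function on $\R$ is constant. This proves the last sentence of the theorem.

Assume (i), with $1$-gauge $w$. Then $w$ is bounded above by some $B$, because it is either constant or concave on a bounded interval. Concavity gives $w(\gamma b)\ge\gamma w(b)+(1-\gamma)w(0)$, so
\[
\frac{\gamma w(b)}{w(\gamma b)}\le\frac{\gamma B}{\gamma B+(1-\gamma)w(0)}<1 .
\]
By \eqref{eq:diff}, the map $b\mapsto\gamma b$ is a strict contraction in $d_w$. Its composition with $g(r,\cdot)$ has the same Lipschitz bound, so $\Lambda(f^\gamma)<1$. Theorem~\ref{thm:fixed}(a) gives (ii), which implies both (iii) and (iv).

Conversely, suppose that $\Lambda(f^{\gamma_k})\le1$ along a sequence $\gamma_k\to1$. Choose a $(1+1/k)$-gauge $w_k\in\mathcal W$ for $f^{\gamma_k}$. By Lemma~\ref{lem:compact}, a subsequence converges locally uniformly to a gauge $w$. For fixed $x,y\in J$ and large $k$, the points $x/\gamma_k$ and $y/\gamma_k$ lie in $J$, and
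\[
d_{w_k}\big(g(r,x),g(r,y)\big)\le(1+1/k)\,d_{w_k}(x/\gamma_k,\,y/\gamma_k).
\]
Passing to the limit gives (i). Thus, if (i) fails, $\Lambda(f^\gamma)>1$ for all $\gamma$ sufficiently close to $1$. For each such $\gamma$, Theorem~\ref{thm:fixed}(b) gives counterexamples to (iii) and (iv). \hfill$\square$

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

\subsection{Upper Bound}

By Lemma~\ref{lem:mdp}, we may assume that every $f_r$ is locally Lipschitz. Lemma~\ref{lem:dual} then gives a $(1+\delta)$-witness. We discard most of its tests, using the classical idea of approximating a convex curve by a polygon with few vertices \cite{dudley}.

Let $w=W_{\ell u}$, and scale $u$ so that $\max w=1$. The graph of $w$ is the upper boundary of the convex hull of $(0,0)$, $(1,0)$, and the points $(y_j,\ell_ju_j)$. Its interior breakpoints $z_1<\dots<z_m$ lie in $[\xi,1-\xi]$, and each corresponds to one of these points. The slopes of $w$ lie in $[-1/\xi,1/\xi]$. By concavity, $w(x)\ge\min(x,1-x)\ge\xi$ on $[z_1,z_m]$.

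For breakpoints $x<x'$, let
\[
A(x,x')=(x'-x)\big(w'(x+)-w'(x'-)\big).
\]
On $[x,x']$, the function $w$ lies below its two endpoint tangents, so it exceeds its chord by at most $A(x,x')/4$. Adjacent breakpoints have $A=0$.

Set $\zeta_0=z_1$. Given $\zeta_k<z_m$, let $\zeta_{k+1}$ be the largest breakpoint above $\zeta_k$ with $A(\zeta_k,\zeta_{k+1})\le2\xi\delta$. Stop at $\zeta_K=z_m$. By maximality, $A(\zeta_k,\zeta_{k+2})>2\xi\delta$. The $\lfloor K/2\rfloor$ intervals $[\zeta_{2k},\zeta_{2k+2}]$ have total length at most $1$, and the slope drops by at most $2/\xi$ over them in total. The Cauchy--Schwarz inequality gives
\[
\lfloor K/2\rfloor\sqrt{2\xi\delta}\le\sqrt{2/\xi},\qquad\text{so}\qquad K+1\le\frac{2}{\xi\sqrt\delta}+2 .
\]

For each $\zeta_k$, keep one test $j$ with $(y_j,\ell_ju_j)=(\zeta_k,w(\zeta_k))$, and keep its weight $u_j$. The function \eqref{eq:W} for the retained tests is the polygon $\tilde w$ through $(0,0)$, the retained vertices, and $(1,0)$. It equals $w$ outside $[z_1,z_m]$. Inside this interval,
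\[
\tilde w\ge w-\xi\delta/2\ge(1-\delta/2)\,w\ge\frac{w}{1+\delta}.
\]
Hence $\tilde w(b_i)\ge w(b_i)/(1+\delta)>u_i$ for every retained test $i$. These tests form a $1$-witness, and Lemma~\ref{lem:mdp} gives MDPs with $2(K+1)$ states. \hfill$\square$

\subsection{Lower Bound}

Let $h=1/(8n)$, $w_0(x)=x(1-x)$, and $\lambda=1+1/(20n^2)$. For $j=1,\dots,2n$, with indices taken cyclically, define
\[
b_j=(3n+j)h,\qquad \ell_j=\lambda\,\frac{w_0(b_{j+1})}{w_0(b_j)},\qquad f_j(x)=b_{j+1}+\ell_j\clip(x-b_j;\,-\eta,\,\eta),
\]
where $\eta\in(0,h/6)$ is chosen below. We have $b_j\in(3/8,5/8]$ and $\ell_j<2$. Thus $f_j$ maps into $[1/4,3/4]$, and its range has length at most $4\eta$. For any $\lambda'$-gauge, multiplying \eqref{eq:diff} over the tests $(j,b_j)$ gives $(\lambda')^{2n}\ge\prod_j\ell_j=\lambda^{2n}$. Hence $\Lambda(f)\ge\lambda$.

We next show that any half of the maps has a contracting gauge. Let $U\subset\{1,\dots,2n\}$ have $n$ elements. Choose integers $k_j\in[0,n]$ with
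\[
k_{j+1}-k_j=\begin{cases}+1,&j\in U,\\-1,&j\notin U.\end{cases}
\]
This is possible cyclically, since there are $n$ steps of each sign. Put $\kappa_{3n+j}=k_j$ for $1\le j\le2n$, and extend $\kappa$ to $\{0,\dots,8n\}$ by repeating its first and last values. Then $|\kappa_{m+1}-\kappa_m|\le1$. With $\nu=4h^2=1/(16n^2)$, let $w_U$ be the linear interpolation of
\[
w_U(mh)=w_0(mh)(1+\nu\kappa_m),\qquad m=0,\dots,8n .
\]
Its second difference at an interior grid point is
\[
-2h^2(1+\nu\kappa_m)+\nu\sum_{\pm}w_0\big((m\pm1)h\big)(\kappa_{m\pm1}-\kappa_m)\le-2h^2+\nu/2=0 .
\]
Thus $w_U$ is a gauge on $(0,1)$. For $j\in U$,
\[
\frac{w_U(b_{j+1})}{\ell_j\,w_U(b_j)}=\frac1\lambda\Big(1+\frac{\nu}{1+\nu k_j}\Big)\ge\frac1\lambda\Big(1+\frac1{17n^2}\Big)>1 .
\]
There are finitely many sets $U$. By continuity, we can fix $\eta$ and $\beta<1$ such that, for every $U$, the function $w_U$ is a $\beta$-gauge for $(f_j)_{j\in U}$.

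Now take any finite MDP with at most $n$ states. Replacing every $f_j$ in \eqref{eq:F} by its minimum and by its maximum shows that $F$ maps $J^\V$ into a compact box $\mathcal B\subset J^\V$ with sides of length at most $4\eta$. For $Q\in\mathcal B$, the value $\max_aQ(s,a)$ lies in a fixed interval $I_s$ of length at most $4\eta$. The intervals $[b_j-\eta,b_j+\eta]$ are separated by gaps of at least $h-2\eta>4\eta$, so each $I_s$ meets at most one of them.

Choose a set $U$ of size $n$ that contains every index met in this way. For $j\notin U$, the map $f_j$ is constant on each $I_s$. Therefore every $f_j$ is $\beta$-Lipschitz in $d_{w_U}$ on every $I_s$. The derivation of \eqref{eq:contr} now shows that $F$ is a $\beta$-contraction on $\mathcal B$. Every orbit enters $\mathcal B$ after one step, so Banach's theorem gives convergence to a unique fixed point. \hfill$\square$

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

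A \emph{bounded one-counter automaton} has finitely many control states and an integer counter confined to $[0,B]$. Each transition is enabled at one control state for an interval of counter values. It adds a constant to the counter and moves to a specified control state. Fearnley and Jurdzi\'nski \cite{fj} proved that, with numbers written in binary, deciding whether one configuration is reachable from another is PSPACE-complete.

Number the configurations $1,\dots,N$, first by control state and then by counter value. Each transition that can be used becomes a \emph{rule} $(k^-,k^+,t)$, which allows the move $k\mapsto k+t$ for $k^-\le k\le k^+$. Both its domain and its image lie in $\{1,\dots,N\}$. Let $k_0$ be the start and $k_1$ the target.

Set $Z=2N+2$ and $\delta=1/(8Z^2)$. We represent configuration $k$ by the interval $[2k,2k+1]$ in the coordinate $z=\sqrt{1+b}$. For each rule, introduce a reward with
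\[
\phi(z)=\clip\big(z+2t;\ 2k^-+2t,\ 2k^++2t+1\big).
\]
Introduce one more reward, which returns from the target to the start with a small expansion:
\[
\phi_*(z)=\clip\big(2k_0+(1+\delta)(z-2k_1);\ 2k_0,\ 2k_0+1\big).
\]
This operation has the form \eqref{eq:class} and is computable in polynomial time. We show that it has a $1$-gauge if and only if $k_1$ is unreachable from $k_0$.

\emph{The target is reachable.} Compose the maps along a path from $k_0$ to $k_1$, followed by $\phi_*$. For small $x\ge0$, the composition sends $2k_0+x$ to $2k_0+(1+\delta)x$. The corresponding composition of the maps $g(r,\cdot)$ fixes $b=4k_0^2-1$ and has right derivative $1+\delta$ there. It cannot be nonexpansive in $d_w$ for any positive continuous $w$. Hence there is no $1$-gauge.

\emph{The target is unreachable.} Let $\psi_k=1+\delta$ if $k$ is reachable from $k_0$, and $\psi_k=1$ otherwise. Define $\psi(z)=\psi_k$ on $[2k,2k+1]$. With $\chi(x)=3x^2-2x^3$, fill the gaps by
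\[
\psi(2k+1+x)=(1-\chi(x))\,\psi_k+\chi(x)\,\psi_{k+1},\qquad 0\le x\le1,\ 1\le k<N,
\]
and extend $\psi$ by constants to $(0,Z)$. Then $\psi\ge1$ is $C^1$ and piecewise polynomial, with $|\psi'|\le3\delta/2$ and $|\psi''|\le6\delta$ on each piece.

Put $w(b)=z\psi(z)$. Its derivative $dw/db=(\psi/z+\psi')/2$ is continuous, and on each piece
\[
\frac{d}{dz}\frac{dw}{db}=\frac{z^2\psi''+z\psi'-\psi}{2z^2}\le\frac{6\delta Z^2+\frac32\delta Z-1}{2z^2}<0 .
\]
Thus $w$ is a gauge. Since $\partial_bg(r,b)=\phi_r(z)\phi_r'(z)/z$, the inequality \eqref{eq:diff} with $\lambda=1$ becomes
\begin{equation}\label{eq:psi}
\phi_r'(z)\,\psi(z)\le\psi\big(\phi_r(z)\big).
\end{equation}
This is trivial where the clipping is active. For a rule, $\psi_k\le\psi_{k+t}$ whenever $k^-\le k\le k^+$, because the reachable set is closed under the rules. The interpolation preserves these inequalities, so $\psi(z)\le\psi(z+2t)$ on $[2k^-,2k^++1]$, which is \eqref{eq:psi}. For $\phi_*$, the clipping is inactive only within $[2k_1,2k_1+1]$, where $\psi=1$. The image lies in $[2k_0,2k_0+1]$, where $\psi=1+\delta$, so \eqref{eq:psi} holds with equality. Hence $w$ is a $1$-gauge.

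The interval $J$ is bounded and contains $0$, so Theorem~\ref{thm:all} applies. As PSPACE is closed under complement, the problem is PSPACE-hard. \hfill$\square$

\end{document}
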